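# THE PRICE OF ADDITIVE PENALTIES IN ORDER SELECTION FOR FINITE MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Khalili select the order of a finite mixture by penalizing each gap between adjacent support points. We determine how reliable such a method can be for a given worst-case accuracy. Consider mixtures of at most $K$ components from a smooth, strongly identifiable family on a compact interval, and estimators with worst-case Wasserstein risk $O(r_n)$. For every nonrandom nondecreasing gap penalty, the probability of overfitting is at least $\exp(-Cnr_n^{4K-4})$ at every fixed interior mixture of order $K_0<K$. An information criterion already attains this bound. Among all estimators the best exponent is $nr_n^4$ times an explicit function of the support, and a likelihood with a multiplicative reward attains it. The resulting estimator can have both the minimax rate and the oracle property. For normal mixtures with an unknown common variance the best exponent is $nr_n^{4\lfloor K/K_0\rfloor}$, and the minimax rate excludes consistent order selection at $K_0=1$.

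KEY WORDS: finite mixture model, lower bound, oracle property, penalty method, SCAD.

**1. Introduction.** An order selection method should rarely report components that are not there, and the mixing distribution it returns should be accurate whatever the truth may be. A heavier penalty serves the first aim at the expense of the second. In regular models this conflict is well understood: consistent selection rules out the minimax rate (Yang, 2005; Leeb and Pötscher, 2008).

Chen and Khalili (2008) proposed fitting a mixture with too many components under two penalties. The first, from Chen and Kalbfleisch (1996), keeps the mixing proportions away from zero. The second is a sum of SCAD-type terms that merges nearby support points. They proved consistency and an oracle property, and warned that their estimator is super-efficient. Manole and Khalili (2021) extended the method to vector parameters, and Guha, Ho and Nguyen (2021) proposed a related merging rule. All these guarantees concern a fixed true mixture.

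Accuracy and reliability have mostly been studied separately. Heinrich and Kahn (2018), correcting Chen (1995), showed that the minimax rate for the mixing distribution is $n^{-1/(4K-2)}$. They also gave a second estimator with pointwise rate $n^{-1/2}$. Wu and Yang (2020) obtained the minimax rate $n^{-1/(4K)}$ for normal mixtures with unknown common variance. On the selection side, Dacunha-Castelle and Gassiat (1997) bounded the error probability of a moment method. Chambaz (2006) showed that the overfitting probability of a consistent method cannot be exponentially small in $n$.

The closest work is Gassiat and Naulet (2026). For normal mixtures with separation $\Delta$ and proportions bounded below, they found that the best exponent for the *largest* error probability over the class is of order $n\Delta^{4K-4}$.

In this paper we fix the worst-case risk $r_n$ and ask how small the overfitting probability can be at *each* mixture. At a fixed mixture the best exponent is of order $nr_n^4$. It decreases to $nr_n^{4K-4}$, by an explicit formula, as $K-1$ support points crowd together. Our main result is that the method of Chen and Khalili, with any nonrandom choice of its penalties, has at best the crowded-case exponent at every interior mixture. For $K\ge3$ the loss is a power of $r_n$ in the exponent. It disappears when the sum over gaps is replaced by a product.

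Section 2 gives the model and Section 3 the methods. Section 4 contains the main results, Section 5 treats the unknown variance, and Section 6 concludes. Regularity conditions and proofs are in the Appendix.

**2. The finite mixture model.** Let $f(y;\theta)$ be a density with respect to a $\sigma$-finite measure $\nu$, where $\theta$ lies in a compact interval $\Theta$ of length $|\Theta|>0$. Let $\mathcal M_k$ be the set of distributions on $\Theta$ with at most $k$ support points, and fix $K\ge2$. We observe a random sample $Y_1,\dots,Y_n$ from
$$f_G(y)=\int f(y;\theta)\,dG(\theta),\qquad G\in\mathcal M_K,$$
with log-likelihood $l_n(G)=\sum_i\log f_G(Y_i)$.

Write $k(G)$ for the order of $G$, $\theta_1<\dots<\theta_{k(G)}$ for its support points, and $w(G)$ for its smallest mass. The true distribution $G_0$ has order $K_0$. We call it *interior* if its support avoids the endpoints of $\Theta$.

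An estimator $\hat G_n$ takes values in $\mathcal M_K$ and selects the order $\hat K_n=k(\hat G_n)$. The Wasserstein distance $W(G,G')$ is the supremum of $\int g\,d(G-G')$ over 1-Lipschitz functions $g$. Throughout, $r_n$ is a sequence with
$$n^{-1/(4K-2)}\le r_n\to0 .$$
We say that $\hat G_n$ *has rate* $r_n$ if
$$R_n=\sup_{G\in\mathcal M_K}E_G\,W(\hat G_n,G)=O(r_n).\tag{1}$$

The crowding of the support is measured by
$$s(G)=\min_j\prod_{i\ne j}\frac{|\theta_i-\theta_j|}{2|\Theta|},\tag{2}$$
with $s(G)=1$ for a point mass. Finally, $\mathcal G(w,\Delta)$ denotes the set of $G\in\mathcal M_{K-1}$ with $w(G)\ge w$ whose support points are at distance at least $\Delta$ from one another and from the endpoints of $\Theta$.

**3. The order selection methods.** Consider the additive penalty
$$J_n(G)=\sum_{j=1}^{k(G)-1}p_n(\theta_{j+1}-\theta_j)+a_n\phi(G),\tag{3}$$
where the functions $p_n,\phi$ and the numbers $a_n$ are nonrandom, finite and nonnegative. A *maximum penalized likelihood estimator* (MPLE) is any estimator that maximizes $l_n-J_n$ over $\mathcal M_K$ to within 1. We use two conditions.

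$Q_1$. The function $p_n$ is nondecreasing on $(0,\infty)$.

$Q_2$. The function $\phi$ is bounded on $\{G:w(G)\ge w\}$ for each $w>0$, and $\phi(G)\to\infty$ uniformly as $w(G)\to0$.

The estimator of Chen and Khalili has this form with constant $a_n$. Their $\phi(G)$ is the minimum of $-\sum_{k=1}^K\log\pi_k$ over all ways of writing $G$ with $K$ possibly coincident components. We call it the *logarithmic penalty*. It satisfies $Q_2$ because
$$\log\{1/w(G)\}\le\phi(G)\le K\log\{K/w(G)\}.$$
Condition $Q_1$ is part of their Condition $P_0$, and it covers LASSO, HARD and SCAD with any tuning sequence. Information criteria such as AIC and BIC correspond to constant $p_n$ and $a_n=0$.

The new method rewards a well separated support. It selects the order and then refits:
$$\check G_n\in\arg\max_{G\in\mathcal M_K}\{l_n(G)+nr_n^4s(G)^4\},\qquad \hat G_n\in\arg\max_{G\in\mathcal M_{k(\check G_n)}}l_n(G).\tag{4}$$
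No penalty on the proportions is needed. The reward is similar in spirit to the repulsive priors of Petralia, Rao and Dunson (2012).

**4. Asymptotic properties.** All results in this section assume Conditions $A_1$–$A_2$ of the Appendix. These hold for the normal location kernel, for the Poisson kernel with $\Theta\subset(0,\infty)$, and for the binomial kernel with at least $2K-1$ trials and $\Theta\subset(0,1)$. We begin with a bound that no method can avoid.

**Theorem 1** *(Lower bound for all estimators). Suppose $\hat G_n$ has rate $r_n$. For each $w>0$ there are constants $L,C$ such that, for all large $n$ and all $G_0\in\mathcal G(w,Lr_n)$,*
$$P_{G_0}(\hat K_n>K_0)\ge\exp\{-Cnr_n^4s(G_0)^4\}.$$

When $K\geq3$, additive penalties obey a much stronger bound.

**Theorem 2** *(Lower bound for additive penalties). Fix an interior $G_0$ with $K_0<K$.*

*(a) Suppose $Q_1$–$Q_2$ hold and the MPLE has rate $r_n$. Then there is a constant $C$ such that, for all large $n$,*
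$$P_{G_0}(\hat K_n>K_0)\ge\exp(-Cnr_n^{4K-4}).\tag{5}$$

*(b) If $K_0=1$, $\phi$ is the logarithmic penalty and $a_n$ is bounded, then (a) holds without $Q_1$.*

*(c) With $p_n\equiv nr_n^{4K-4}$ and $a_n=0$, an exact maximizer of $l_n-J_n$ has rate $r_n$ and satisfies $P_{G_0}(\hat K_n\ne K_0)\le\exp(-nr_n^{4K-4}/3)$ for all large $n$.*

The reason for (5) is that a sum charges the same amount for a small gap wherever it occurs. The charge must be low enough to resolve $K$ crowded support points. It is then also low enough to permit the splitting of an isolated one.

The next theorem shows that Theorem 1 is sharp.

**Theorem 3** *(Optimality of the new method). The estimator (4) has rate $r_n$. For each $w>0$ there is a constant $L$ such that, for all large $n$ and all $G_0\in\mathcal G(w,Lr_n)$,*
$$P_{G_0}\big(\hat K_n=K_0\text{ and }\hat G_n\text{ maximizes }l_n\text{ over }\mathcal M_{K_0}\big)\ge1-\exp\{-nr_n^4s(G_0)^4/5\}.$$
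*The same inequality holds at each fixed $G_0\in\mathcal M_K$ for all large $n$.*

Chen and Khalili suggest the tuning parameter $\gamma_n=n^{1/4}\log n$. For this choice we obtain the following.

**Corollary 1** *Consider the SCAD or HARD penalty with $\gamma_n=n^{1/4}\log n$, together with the logarithmic penalty and constant $a_n$. The worst-case risk of the MPLE is not $O(n^{-1/(8K-8)})$. At each interior $G_0$ with $K_0<K$, its overfitting probability is at least $\exp(-Cn^{1/2}\log^2n)$ for all large $n$.*

With $r_n=n^{-1/(4K-2)}$, the exponent in Theorem 3 is of order $n^{(2K-3)/(2K-1)}$ at a fixed $G_0$. For $K\ge3$ the new method therefore improves on this tuning in both respects. Table 1 shows the case $K=4$.

*Table 1: The case $K=4$, at a fixed interior $G_0$ with $K_0<4$.*

| Method | Worst-case risk | Overfitting probability |
|---|---|---|
| SCAD, $\gamma_n=n^{1/4}\log n$ | not $O(n^{-1/24})$ | $\ge\exp(-Cn^{1/2}\log^2n)$ |
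| Any minimax-rate MPLE under $Q_1$–$Q_2$ | $O(n^{-1/14})$ | $\ge\exp(-Cn^{1/7})$ |
| Estimator (4) | $O(n^{-1/14})$ | $\le\exp(-cn^{5/7})$ |

**Remark 1** With this $r_n$, the estimator (4) has the minimax rate over $\mathcal M_K$, and with probability tending to one it is the maximum likelihood estimator of the true order. The oracle property thus costs nothing in the global Wasserstein rate, unlike in regular models.

**Remark 2** If $G_0$ has $K-1$ support points with spacings of order $r_n$, then $s(G_0)$ is of order $r_n^{K-2}$. The exponent in Theorems 1 and 3 is then $nr_n^{4K-4}$, which agrees with the worst-case exponent of Gassiat and Naulet (2026).

**Remark 3** Theorem 2(a) also holds for SCAD or HARD when $\gamma_n$ is chosen from the data within a nonrandom interval whose endpoints have bounded ratio. This covers the range for cross validation suggested by Chen and Khalili.

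**5. Normal mixtures with unknown variance.** Chen and Khalili also simulate normal mixtures with an unknown common variance, a case outside their theory. Let $Y_i$ have law $G*N(0,\sigma^2)$, where $\sigma$ lies in a compact interval $\Sigma\subset(0,\infty)$. The supremum in (1) is now taken over $(G,\sigma)$.

**Theorem 4** *(Unknown variance). Let $n^{-1/(4K)}\le r_n\to0$, and write $m=\lfloor K/K_0\rfloor$.*

*(a) Fix an interior $G_0$ with $K_0<K$ and an interior point $\sigma_0$ of $\Sigma$. Every estimator with rate $r_n$ satisfies $P(\hat K_n>K_0)\ge\exp(-Cnr_n^{4m})$ for some $C$ and all large $n$.*

*(b) There is an estimator with rate $r_n$ such that $P(\hat K_n\ne K_0)\le C\exp(-cnr_n^{4m})$ at every $(G_0,\sigma_0)$, with constants $c,C>0$ depending on $(G_0,\sigma_0)$.*

Take $r_n=n^{-1/(4K)}$. Part (a) shows that no estimator with the minimax rate selects the order consistently at an interior homogeneous model. Part (b) shows that consistency remains possible at all models with $K_0\ge2$.

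The proof uses an inequality, (13) below, between moment and Wasserstein distances at a fixed truth. Related inequalities for overfitted normal mixtures appear in the preprint arXiv:2612.46005, and we claim no priority for (13).

**6. Conclusion and further discussion.** We have found the order of the best overfitting exponent compatible with a given worst-case risk, both for the penalties of Chen and Khalili and for all estimators. By this measure, no penalty in their class improves on an information criterion, while a change in the form of the penalty gives a polynomial gain when $K\ge3$.

The results are asymptotic with $K$ fixed, and we make no claim about small samples or about the cost of computing (4). Theorem 2 concerns global maximizers. It does not cover local solutions of the EM algorithm, adaptive weights, or unrestricted data-driven tuning.

## APPENDIX: Regularity Conditions and Proofs

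**Regularity Conditions**

$A_1$. (Smoothness) The density $f(y;\theta)$ is positive and $2K+1$ times continuously differentiable in $\theta$. With
$$B(y)=\max_{0\le j\le2K+1}\sup_\theta|f^{(j)}(y;\theta)|,\qquad M(y)=B(y)/\inf_\theta f(y;\theta),$$
we have $\sup_\theta\int M^4f(y;\theta)\,d\nu<\infty$.

$A_2$. (Strong identifiability) For distinct $\theta_i\in\Theta$ and positive integers $n_i$ with $\sum n_i\le2K$, the functions $f^{(j)}(\cdot\,;\theta_i)$, $0\le j<n_i$, are linearly independent in $L^1(\nu)$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $\mathbb P_n$ for the empirical measure, $KL$ for the Kullback–Leibler divergence, and
$$D_n=nr_n^{4K-4}\ge n^{1/(2K-1)},\qquad d(G,G')=\max_{1\le j\le2K}\Big|\int x^j\,d(G-G')\Big|.$$
Divided differences satisfy $|g[x_1,\dots,x_{j+1}]|\le\sup|g^{(j)}|$. If $\Omega$ is the monic polynomial with distinct roots $x_1,\dots,x_N$, then
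$$g[x_1,\dots,x_N]=\sum_ig(x_i)/\Omega'(x_i),\tag{6}$$
and this vanishes when $g$ is a polynomial of degree less than $N-1$.

We use three standard facts.

(F1) If $G$ has mass $\pi$ at $\theta$, then $G'$ has a support point within $W(G,G')/\pi$ of $\theta$.

(F2) If an event has probability at least $1/2$ for a sample from $f_1$, it has probability at least $\frac14\exp\{-2nKL(f_1,f_0)\}$ for a sample from $f_0$. This follows from the data processing inequality.

(F3) Let $\psi_t$ be indexed by a bounded Euclidean set, with $|\psi_t|\le M$ and $|\psi_t-\psi_{t'}|\le M|t-t'|$. Then $E\sup_t|(\mathbb P_n-P)\psi_t|\le C(PM^2/n)^{1/2}$, where $C$ depends only on the index set (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

The first lemma collects moment comparisons of the kind developed by Wu and Yang (2020) and Doss, Wu, Yang and Zhou (2023). The interpolation method is theirs.

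**Lemma 1** *Let $G,G'\in\mathcal M_K$ and $d=d(G,G')$.*

*(a) We have $|f_G-f_{G'}|\le CdB$, $KL(f_G,f_{G'})\le Cd^2$ and $\int|f_G-f_{G'}|\,d\nu\ge cd$.*

*(b) If the two supports together have at most $N$ points, where $2\le N\le2K$, then $W(G,G')\le Cd^{1/(N-1)}$.*

*(c) For distributions $\mu$ on the line with $d(G,\mu)$ bounded by a constant,*
$$W(G,\mu)\le Cd(G,\mu)^{1/2}/s(G),\qquad W(G,\mu)\le Cd(G,\mu)^{1/(2K)}.$$

**Proof.** Choose distinct $t_1,\dots,t_N\in\Theta$ that include both supports, and put $\alpha_j=\int\prod_{i\le j}(x-t_i)\,d(G-G')$. Newton's interpolation formula gives
$$\int g\,d(G-G')=\sum_{j=1}^{N-1}\alpha_j\,g[t_1,\dots,t_{j+1}].\tag{7}$$
Clearly $|\alpha|\le Cd$. Applying (7) to monomials gives $d\le C|\alpha|$.

(a) Take $N=2K$ and $g=f(y;\cdot)$. This gives the first bound, and the second follows from $KL\le\chi^2$ and $A_1$. For a unit vector $e$ and $t\in\Theta^{2K}$, let
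$$h_{e,t}(y)=\sum_{j=1}^{2K-1}e_j\,f(y;\cdot)[t_1,\dots,t_{j+1}].$$
Each successive divided difference contains, with a nonzero coefficient, a function from $A_2$ that is absent from the earlier ones. Hence $\int|h_{e,t}|\,d\nu>0$, even when some $t_i$ coincide. The integral is continuous in $(e,t)$ by dominated convergence, so compactness bounds it below. This proves the third bound.

(b) For 1-Lipschitz $g$ put $g_b(x)=Eg(x+bZ)$, where $Z$ is standard normal. Then $|g-g_b|\le b$ and $|g_b^{(j)}|\le Cb^{1-j}$ for $1\le j\le 2K$. For bounded $b$, (7) yields $W\le2b+Cdb^{2-N}$. Take $b=d^{1/(N-1)}$.

(c) Now write $d=d(G,\mu)$. Let $\omega(x)=\prod_j(x-\theta_j)$ over the support of $G$, so that $\int\omega^2d\mu\le Cd$ and $|\omega'(\theta_j)|\ge cs(G)$. Let $g$ be 1-Lipschitz with $g(\theta_1)=0$. Its Lagrange interpolant $q$ at the $\theta_j$ has coefficients bounded by $C/s(G)$, and
$$|g(x)-q(x)|=\Big|\omega(x)\sum_j\frac{g(x)-g(\theta_j)}{(x-\theta_j)\omega'(\theta_j)}\Big|\le\frac{C|\omega(x)|}{s(G)}.$$
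Thus $|\int g\,d(\mu-G)|\le C(d+d^{1/2})/s(G)$, which is the first bound.

For the second, add roots in $\Theta$ so that $\omega$ has degree $K$. The Hermite interpolant of $g_b$ at the roots of $\omega^2$ has nonconstant coefficients $O(b^{2-2K})$ and remainder at most $Cb^{1-2K}\omega^2$. Hence $W\le2b+Cdb^{1-2K}$. Take $b=d^{1/(2K)}$. ♠

**Lemma 2** *There is $c_0>0$ such that, uniformly in the true distribution $G^*\in\mathcal M_K$, the variable*
$$\Lambda_n=\sup_{G\in\mathcal M_K}\{l_n(G)-l_n(G^*)+c_0n\,d(G,G^*)^2\}$$
*satisfies $E\Lambda_n^{1/2}\le C$ and $P(\Lambda_n\ge x)\le Cn^{4K}e^{-x/2}$.*

**Proof.** By (7), $f_G/f_{G^*}-1=|\alpha|\psi$, where $\psi=h_{e,t}/f_{G^*}$. We have $P\psi=0$, so the negative part satisfies $P\psi^-=\frac12\int|h_{e,t}|\,d\nu\ge c$. By (F3),
$$\Xi=\sup_{e,t}\{|(\mathbb P_n-P)\psi|+|(\mathbb P_n-P)\psi^-|\}$$
has mean at most $Cn^{-1/2}$. As in Gassiat (2002), use $\log(1+u)\le u-(u^-)^2/2$. Since $\mathbb P_n(\psi^-)^2\ge(c-\Xi)_+^2\ge c^2-2c\Xi$ and $|\alpha|$ is bounded,
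$$n^{-1}\{l_n(G)-l_n(G^*)\}\le C|\alpha|\Xi-\tfrac12c^2|\alpha|^2\le C\Xi^2-\tfrac14c^2|\alpha|^2.$$
For small $c_0$ this gives $\Lambda_n\le Cn\Xi^2$, proving the first claim.

Next take an $n^{-2}$-net $\{G_j\}$ of $(\mathcal M_K,d)$ with at most $Cn^{4K}$ members. If $d(G,G_j)\le n^{-2}$, then $f_G\le F_j=f_{G_j}+Cn^{-2}B$. By Lemma 1(a),
$$\int(F_jf_{G^*})^{1/2}d\nu\le1-\tfrac18\Big(\int|f_{G_j}-f_{G^*}|\,d\nu\Big)^2+\frac Cn\le1-c\,d(G_j,G^*)^2+\frac Cn.$$
Summing over the net gives $Ee^{\Lambda_n/2}\le Cn^{4K}$ for small $c_0$. Markov's inequality completes the proof. ♠

**Proof of Theorem 1.** We split one support point while preserving the first $2K_0-1$ moments. Write $G_0=\sum_i\pi_i\delta_{\theta_i}$, $\omega(x)=\prod_i(x-\theta_i)$ and $\epsilon=Lr_n/(K+4)$. Let $j$ minimize $\pi_i\omega'(\theta_i)^2$ over $i$, and define
$$t=\epsilon^2\pi_j\omega'(\theta_j)^2,\qquad b_i=\frac t{\pi_i\omega'(\theta_i)^2},\qquad F(x)=x-\theta_j-\sum_i\frac{b_i}{x-\theta_i}.$$
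Then $b_i\le b_j=\epsilon^2$ and $t\le C\epsilon^2s(G_0)^2$.

If $|x-\theta_i|\le2\epsilon$, the terms of the sum other than the $i$th total at most $\epsilon$ in absolute value. Checking signs at the endpoints, we find a root of $F$ in each of the intervals
$$(\theta_j-2\epsilon,\theta_j-\epsilon/2),\quad(\theta_j+\epsilon/2,\theta_j+2\epsilon),$$
$$(\theta_i-\sqrt{b_i},\theta_i)\ \text{ for }i<j,\qquad(\theta_i,\theta_i+\sqrt{b_i})\ \text{ for }i>j.$$
These $K_0+1$ roots lie in $\Theta$ and are at least $\epsilon$ apart. Together with the $\theta_i$, they are all the roots of the monic polynomial $\Omega=\omega^2F$.

We have $\Omega'(\theta_i)=-t/\pi_i$. At a root $u$ of $F$ near $\theta_i$ we have $(u-\theta_i)^2\le4b_i$, so
$$0<\Omega'(u)=\omega(u)^2F'(u)\le C(u-\theta_i)^2\omega'(\theta_i)^2\Big\{2+\frac{b_i}{(u-\theta_i)^2}\Big\}\le\frac{Ct}{\pi_i}.$$
Let $G_1$ put mass $t/\Omega'(u)\ge cw$ at each such $u$. By (6), $\int g\,d(G_1-G_0)$ is $t$ times a divided difference of $g$ of order $2K_0$. Hence $G_1$ is a probability distribution in $\mathcal M_K$, and $d(G_1,G_0)\le Ct$.

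By (F1), every member of $\mathcal M_{K_0}$ is at distance at least $cw\epsilon$ from $G_1$. Choose $L\geq 1$ so that this exceeds $2R_n$. Markov's inequality gives $P_{G_1}(\hat K_n>K_0)\ge1/2$. Now apply (F2) and Lemma 1(a). The factor $1/4$ is absorbed because
$$nr_n^4s(G_0)^4\ge cnr_n^{4K_0}\ge cD_n.\qquad♠\tag{8}$$

Theorem 2 rests on two lemmas. The first shows that accuracy limits the size of the penalty. Its pairs of interlacing distributions with equal moments are a classical device, also used by Wu and Yang (2020) and Gassiat and Naulet (2026). Here the pairs are chosen so that their penalties can be compared.

**Lemma 3** *Suppose $Q_2$ holds and the MPLE has rate $r_n$. Then for all large $n$:*

*(a) under $Q_1$, we have $p_n(2r_n)+a_n\le CD_n$;*

*(b) if $a_n$ is bounded, there is $\eta_n\in[r_n,Cr_n]$ with $p_n(\eta_n)\le CD_n$, whether or not $Q_1$ holds.*

**Proof.** Take nodes $u_1<v_1<u_2<\dots<v_{K-1}<u_K$, and let $\Omega$ be the monic polynomial with these roots. Let $H$ and $H'$ be the distributions on the $u_i$ and on the $v_i$, respectively, with masses proportional to $1/|\Omega'|$. The signs of $\Omega'$ alternate, so by (6) their first $2K-3$ moments agree.

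Fix an interior point $\theta^*$ of $\Theta$ and let $\lambda=Lr_n$ with $L\ge2$. A subscript $\lambda$ denotes the image under $x\mapsto\theta^*+\lambda x$. Then $d(H_\lambda,H'_\lambda)\le C\lambda^{2K-2}$.

Draw the sample from $H_\lambda$. The negative part of $l_n(H_\lambda)-l_n(H'_\lambda)$ has mean at most 1. By Lemma 1(a), its positive part therefore has mean at most $CD_n$. By Markov's inequality, each of the events
$$W(\hat G_n,H_\lambda)\le4R_n,\qquad\Lambda_n\le C,\qquad l_n(H_\lambda)-l_n(H'_\lambda)\le CD_n$$
has probability at least $3/4$ for a suitable $C$. Take an outcome in all three, and write $\hat G_n=\tilde H_\lambda$ there. The definition of the MPLE gives
$$J_n(\tilde H_\lambda)-J_n(H'_\lambda)\le l_n(\tilde H_\lambda)-l_n(H'_\lambda)+1\le CD_n.\tag{9}$$

Moreover, $W(\tilde H,H)\le4R_n/(Lr_n)$. For large $L$, (F1) places a support point of $\tilde H$ near each $u_i$, and these $K$ points exhaust its support. Thus the points and masses of $\tilde H$ are within any prescribed tolerance of those of $H$. The constants $L$ and $C$ can be chosen uniformly over bounded sets of nodes whose spacings are bounded below.

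(a) Take $v_i=i$ and $u_i=i-1+i/K$ for $i<K$, and take $u_K=T\ge K+1$. All gaps of $H'$ equal 1, and all gaps of $H$ exceed 1. As $T\to\infty$, $T/|\Omega'(x)|$ has a positive limit at each node $x\ne T$, while $T/|\Omega'(T)|\to0$. So the masses of $H'$ stay above some $w>0$, while the mass $H\{T\}$ tends to 0.

Let $\bar\phi=\sup\{\phi(G):w(G)\ge w\}$. By $Q_2$, we can fix $T$ so that $\phi(G)\ge\bar\phi+1$ whenever $w(G)\le2H\{T\}$. Then fix $L$ so that all gaps of $\tilde H$ exceed 1 and $w(\tilde H)\le2H\{T\}$. By $Q_1$,
$$J_n(\tilde H_\lambda)\ge(K-1)p_n(\lambda)+a_n(\bar\phi+1),\qquad J_n(H'_\lambda)\le(K-2)p_n(\lambda)+a_n\bar\phi.$$
Substituting in (9) gives $p_n(\lambda)+a_n\le CD_n$, which proves (a).

(b) Let $\kappa=1/(4K)$, $u_i=(i-1)(1+\kappa)$ and $v_i=\frac12+(i-1)\beta$, where $\beta\in[1,1+2\kappa]$. These nodes interlace with spacings at least $1/4$. Fix $L$, independently of $\beta$, so that all gaps of $\tilde H$ lie in $[1,1+2\kappa]$.

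Let $q_n$ be the infimum of $p_n$ on $[\lambda,(1+2\kappa)\lambda]$, and choose $\beta$ with $p_n(\beta\lambda)\le q_n+1$. Since $a_n\phi(H'_\lambda)$ is bounded, (9) gives
$$(K-1)q_n\le(K-2)(q_n+1)+CD_n.$$
Thus $\eta_n=\beta\lambda$ has the required property. ♠

The second lemma shows that a small penalty on short gaps forces overfitting, however large the penalty on long gaps may be. Fix an interior $G_0=\sum_j\pi_{0j}\delta_{\theta_{0j}}$ with $K_0<K$. Let $G_\epsilon$ be obtained by dividing the mass at $\theta_{01}$ equally between $\theta_{01}\pm\epsilon$.

**Lemma 4** *Suppose $Q_1$–$Q_2$ hold. Let $\rho=\rho_n\to0$ satisfy $n\rho^2\to\infty$ and $p_n(2\sqrt\rho)+a_n=O(n\rho^2)$. Suppose that, for each fixed $A>0$, $W(\hat G_n,G_\epsilon)\to0$ in probability under $G_\epsilon$ with $\epsilon^2=A\rho$. Then $P_{G_0}(\hat K_n>K_0)\ge\exp(-Cn\rho^2)$ for all large $n$.*

**Proof.** Draw the sample from $G_\epsilon$ and write $d=d(\hat G_n,G_\epsilon)$, which is $o_p(1)$. Until $A$ is chosen, no constant depends on it. By (F1), $\hat K_n\ge K_0$ with probability tending to one. We show that equality has vanishing probability when $A$ is large.

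Put $S(\theta)=\sum_if(Y_i;\theta)/f_{\hat G_n}(Y_i)$. For $1\le j\le4$, the functions $f^{(j)}(\cdot\,;\theta)/f_{G_\epsilon}$ have mean zero and satisfy (F3). They differ from $f^{(j)}(\cdot\,;\theta)/f_{\hat G_n}$ by at most $CdM^2$. Hence
$$\max_{1\le j\le4}\sup_\theta|S^{(j)}(\theta)|=o_p(n).\tag{10}$$
By $A_1$, we also have $\mathbb P_nM^2\le C$ with probability tending to one.

From now on we work on $\{\hat K_n=K_0\}$ and discard events of vanishing probability. Write $\hat G_n=\sum_j\hat\pi_j\delta_{\hat\theta_j}$ and
$$\zeta=\max_j(|\hat\pi_j-\pi_{0j}|+|\hat\theta_j-\theta_{0j}|),$$
so that $\zeta=o_p(1)$.

By (F1) and Lemma 1(c), $c\epsilon\le W(\hat G_n,G_\epsilon)\le Cd^{1/2}$. Therefore $d(\hat G_n,G_0)\le d+C\epsilon^2\le Cd$. The map from $K_0$ masses and points to the moments of orders $0,\dots,2K_0-1$ has a nonsingular Jacobian at $G_0$, since up to column scaling it is a confluent Vandermonde matrix. It follows that
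$$\zeta+\epsilon^2\le Cd.\tag{11}$$

Consider competitors $G'$ obtained from $\hat G_n$ in one of three ways:

(i) transfer mass $\rho$ between two support points;

(ii) move half the mass at $\hat\theta_j$ to $\hat\theta_j+\rho$, or to $\hat\theta_j-\rho$;

(iii) divide the mass at $\hat\theta_1$ equally between $\hat\theta_1\pm\sqrt\rho$.

Each $G'$ lies in $\mathcal M_K$ and has masses bounded below. No existing gap grows, and there is at most one new gap, of length at most $2\sqrt\rho$. Hence
$$l_n(G')-l_n(\hat G_n)\le J_n(G')-J_n(\hat G_n)+1\le Cn\rho^2.$$
On the other hand, $|f_{G'}-f_{\hat G_n}|\le C\rho B$. The inequality $\log u\ge(u-1)-(u-1)^2/u$ then gives
$$l_n(G')-l_n(\hat G_n)\ge\int S\,d(G'-\hat G_n)-Cn\rho^2.$$
So $\int S\,d(G'-\hat G_n)\le Cn\rho^2$. By Taylor's formula and (10), the three types of competitor yield
$$|S(\hat\theta_j)-S(\hat\theta_l)|\le Cn\rho,\qquad|S'(\hat\theta_j)|\le Cn\rho,\qquad S''(\hat\theta_1)\le Cn\rho.$$

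Expanding $S$ about the $\hat\theta_j$, with these bounds and (10), we obtain
$$\int S\,d(G_0-\hat G_n)\le Cn\rho\zeta+o_p(n)\zeta^2,$$
$$\int S\,d(G_\epsilon-G_0)\le Cn\rho\epsilon^2+o_p(n)(\zeta\epsilon^2+\epsilon^4).$$
Now the definition of $\Lambda_n$, the inequality $\log u\le u-1$ and (11) give
$$c_0nd^2-\Lambda_n\le l_n(G_\epsilon)-l_n(\hat G_n)\le\int S\,d(G_\epsilon-\hat G_n)\le Cn\rho d+o_p(n)d^2.$$
Since $\Lambda_n=o_p(n\rho^2)$, we get $d\le C\rho$. Then (11) gives $A\rho\le C\rho$, which is false for large $A$.

For such an $A$ we have shown that $P_{G_\epsilon}(\hat K_n>K_0)\to1$. As $KL(f_{G_\epsilon},f_{G_0})\le C\epsilon^4$, the lemma follows from (F2). ♠

**Proof of Theorem 2.** *Part (a).* Apply Lemma 4 with $\rho=r_n^{2K-2}$, so that $n\rho^2=D_n$ and $\sqrt\rho\le r_n$. Its hypotheses follow from Lemma 3(a) and (1).

For Remark 3, note that the SCAD and HARD penalties have the form $\gamma^2g(\sqrt n\,\eta/\gamma)$, where $g$ is concave and nondecreasing with $g(0)=0$. All penalties in the permitted range are therefore within a constant factor of one another. The proof of Lemma 3(a) bounds the penalty selected at one outcome, and so it bounds all of them. The proof of Lemma 4 compares penalties outcome by outcome and is unchanged.

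*Part (b).* For $K=2$ this follows from Theorem 1. Let $K\ge3$, $G_0=\delta_{\theta_0}$ and $\rho=r_n^{2K-2}$, and take $\eta_n$ from Lemma 3(b). Fix $A\ge1$. Since $\rho=o(\eta_n^2)$, there is a two-point distribution $G_1$ with mean $\theta_0$, gap $\eta_n$ and variance $A\rho$.

For large $n$ the smaller mass of $G_1$ is at least $\rho\ge n^{-1/2}$. Hence $J_n(G_1)\le CD_n+C\log n\le CD_n$, with $C$ independent of $A$. Comparing variances shows that $d(G,G_1)\ge cA\rho$ for every point mass $G$. Under $G_1$, the event $\hat K_n=1$ therefore implies
$$cA^2D_n-\Lambda_n\le l_n(G_1)-l_n(\hat G_n)\le J_n(G_1)+1\le CD_n.$$
For large $A$ this has vanishing probability. Since $d(G_1,G_0)\le CA\rho$, Lemma 1(a) and (F2) give (5).

*Part (c).* Let the truth be any $G^*\in\mathcal M_K$, and put $d=d(\hat G_n,G^*)$. If $\hat K_n\ge k(G^*)$, then $c_0nd^2\le\Lambda_n$, and Lemma 1(b) applies with $N=2K$. Otherwise $c_0nd^2\le\Lambda_n+KD_n$, and it applies with $N=2K-1$. In either case
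$$W(\hat G_n,G^*)\le C\{(\Lambda_n/n)^{1/(4K-2)}+(\Lambda_n/n)^{1/(4K-4)}+r_n\},$$
so Lemma 2 gives the rate.

At $G_0$, overfitting implies $\Lambda_n\ge D_n$. Underfitting implies $\Lambda_n\ge cn-KD_n$, which exceeds $D_n$ for large $n$. The tail bound of Lemma 2 completes the proof. ♠

**Proof of Corollary 1.** Both penalties satisfy $p_n\le C\gamma_n^2$, and $p_n(\eta)\ge\gamma_n^2$ for $\eta\ge\gamma_n/\sqrt n$. If the MPLE had rate $r_n=n^{-1/(8K-8)}$, Lemma 3(a) would give $\gamma_n^2\le Cn^{1/2}$, which is false.

For the second claim, apply Lemma 4 with $\rho=\gamma_n/\sqrt n$. Its consistency hypothesis follows from Lemma 1(b) and
$$c_0n\,d(\hat G_n,G_\epsilon)^2\le\Lambda_n+J_n(G_\epsilon)+1=o_p(n).\qquad♠$$

**Proof of Theorem 3.** By (2), adding a support point multiplies $s$ by at most $1/2$. Together with (F1), this shows that $s$ is upper semicontinuous on the compact set $\mathcal M_K$. The maximizers in (4) therefore exist.

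Let the truth be $G^*$ and put $\check s=s(\check G_n)$. We have
$$l_n(\hat G_n)\ge l_n(\check G_n)\ge l_n(G^*)-nr_n^4\check s^4.$$
Hence both $G=\check G_n$ and $G=\hat G_n$ satisfy $c_0n\,d(G,G^*)^2\le\Lambda_n+nr_n^4\check s^4$.

If $\Lambda_n\ge nr_n^4\check s^4$, Lemma 1(b) gives $W(\hat G_n,G^*)\le C(\Lambda_n/n)^{1/(4K-2)}$. Otherwise $d(\check G_n,G^*)$ and $d(\check G_n,\hat G_n)$ are at most $Cr_n^2\check s^2$. Lemma 1(c), applied with $G=\check G_n$, then gives
$$W(\check G_n,G^*)+W(\hat G_n,G^*)\le Cr_n.\tag{12}$$
By Lemma 2, the estimator has rate $r_n$.

Now let $G^*=G_0$ and suppose $\Lambda_n<\frac12nr_n^4s(G_0)^4$. Comparing $\check G_n$ with $G_0$ in (4) gives $\check s^4>\frac12s(G_0)^4$. In particular $\Lambda_n<nr_n^4\check s^4$, so (12) holds.

By (F1), both estimators have a support point within $Cr_n/w(G_0)$ of each support point of $G_0$. This distance is an arbitrarily small fraction of the smallest gap of $G_0$ when $L$ is large, or when $G_0$ is fixed and $n$ is large. So both orders are at least $K_0$, and the $K_0$ matched points of $\check G_n$ have $s$-value at most $\frac32s(G_0)$.

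One further support point would give $\check s\le\frac34s(G_0)$, contradicting $\check s^4>\frac12s(G_0)^4$. Hence $k(\check G_n)=\hat K_n=K_0$, and $\hat G_n$ maximizes $l_n$ over $\mathcal M_{K_0}$.

By Lemma 2, the failure probability is at most $Cn^{4K}\exp\{-nr_n^4s(G_0)^4/4\}$. The polynomial factor is absorbed using (8), or using $nr_n^4\ge n^{1/3}$ when $G_0$ is fixed. ♠

**Lemma 5** *In the model of Section 5, let $e=d\{G*N(0,\sigma^2),\,G_0*N(0,\sigma_0^2)\}$. Then $W(G,G_0)\le Ce^{1/(2K)}$ uniformly over both pairs of parameters. With a constant depending on $G_0$,*
$$W(G,G_0)\le Ce^{1/(2m)}.\tag{13}$$

**Proof.** Suppose first that $\sigma\ge\sigma_0$. Put $\tau^2=\sigma^2-\sigma_0^2$ and $\mu=G*N(0,\tau^2)$. Removing a common normal factor acts on moments by a linear map with bounded coefficients, so $d(\mu,G_0)\le Ce$.

If $\tau>0$, the density of $\mu$ is at most $1/\tau$. At least half its mass then lies at distance $\tau/(4K)$ or more from the support of $G_0$. Thus $\tau\le8K\,W(\mu,G_0)$, and
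$$W(G,G_0)\le\tau+W(\mu,G_0)\le CW(\mu,G_0).$$
Since $e$ is bounded, both claims follow in this case from Lemma 1(c). By symmetry, the uniform claim holds in general.

Now let $\sigma<\sigma_0$, $\tau^2=\sigma_0^2-\sigma^2$ and $\mu=G_0*N(0,\tau^2)$, so that $d(\mu,G)\le Ce$. Let $\omega$ be a monic polynomial of degree $K$, with roots in $\Theta$, that vanishes on the support of $G$. Assign each root to a nearest support point of $G_0$. Some $\theta_{0j}$ receives $m'\le m$ roots, and the remaining roots are bounded away from it.

On an interval of length $c\tau$ about $\theta_{0j}$, the density of $\mu$ is at least $c/\tau$. On the same interval, $|\omega|$ is at least a constant times the modulus of a monic polynomial of degree $m'$. Rescaling the interval gives
$$c\tau^{2m}\le\int\omega^2d\mu\le Ce.$$
Hence $d(G,G_0)\le C(e+\tau^2)\le Ce^{1/m}$, and Lemma 1(c) applied at $G_0$ gives (13). ♠

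**Proof of Theorem 4.** *Part (a).* If $m=1$, apply Theorem 1 with $\sigma=\sigma_0$ fixed. For $m\ge2$ we use Gauss quadrature, as in Wu and Yang (2020). Let $X$ have the $m$-point distribution that shares its first $2m-1$ moments with a standard normal variable $Z$. Take $\vartheta\sim G_0$, with $\vartheta,X,Z$ independent.

Put $\tau=Lr_n$ and $\sigma_1^2=\sigma_0^2-\tau^2$, and let $G_1$ be the law of $\vartheta+\tau X$. It has $mK_0$ support points, where $K_0<mK_0\le K$. They are at least $c\tau$ apart and have masses bounded below. For large $L$, (F1) and Markov's inequality give $P_{G_1,\sigma_1}(\hat K_n>K_0)\ge1/2$.

Let $t=\tau/\sigma_0$. The Hermite polynomials satisfy $E\,\mathrm{He}_j(tX+\sqrt{1-t^2}\,Z)=t^jE\,\mathrm{He}_j(X)$. By Parseval's identity, the $\chi^2$ divergence of the law of $\tau X+\sigma_1Z$ from $N(0,\sigma_0^2)$ is
$$\sum_{j\ge2m}t^{2j}\{E\,\mathrm{He}_j(X)\}^2/j!.$$
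The series converges at $t=1/2$, where the density ratio is bounded, so it is $O(\tau^{4m})$. This also bounds the Kullback–Leibler divergence, which cannot increase when $\vartheta$ is added. Apply (F2), noting that $nr_n^{4m}\ge1$.

*Part (b).* We estimate each moment $EY^j$, $j\le2K$, by the method of Devroye, Lerasle, Lugosi and Oliveira (2016). Let $V$ bound the variances of the $Y^j$ over the model. For $b=1,\dots,n$, let $I_b$ be the closed interval of radius $(8Vb/n)^{1/2}$ about the median of the means of $Y^j$ over $b$ disjoint blocks of size $\lfloor n/b\rfloor$. By the inequalities of Chebyshev and Hoeffding, $I_b$ misses $EY^j$ with probability at most $e^{-b/8}$.

Choose a point of $\bigcap_{b\ge\hat b}I_b$, where $\hat b$ is the least index for which this set is nonempty. For every $b$, its error exceeds $2(8Vb/n)^{1/2}$ with probability at most $9e^{-b/8}$.

Let $(\bar G,\bar\sigma)$ fit these $2K$ estimates best in the maximum norm. Its moment distance $e$ from the truth is bounded, and is at most twice the largest estimation error. Hence $P(e>x)\le C\exp(-cnx^2)$ for all $x>0$, uniformly over the model. By Lemma 5, $\bar G$ has rate $n^{-1/(4K)}$.

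Finally, in the manner of Hodges' estimator, let $\hat G_n$ be a distribution of least order within $W$-distance $r_n$ of $\bar G$. It has rate $r_n$. If $W(\bar G,G_0)\le r_n$, then $\hat K_n\le K_0$ and $W(\hat G_n,G_0)\le2r_n$, so (F1) gives $\hat K_n=K_0$ for large $n$. By (13), the complementary event has probability at most
$$P(e>cr_n^{2m})\le C\exp(-cnr_n^{4m}).\qquad♠$$
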